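# Connectivity Replaces Sparsity in Transition Matrix Estimation for High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which patterns of nonzero entries allow the transition matrix of a $d$-dimensional Gaussian vector autoregressive (VAR) model to be estimated entrywise from a trajectory of length $T=O(\log d)$. We assume independent innovations and a spectral norm bounded away from one, but no bound on the degrees. The governing quantity is a connectivity $k$, the number of rows that must be set to zero to disconnect two given series. It is at most $s+1$ when each column has $s$ nonzero entries, and at most 2 for every tree. The minimax rate for the off-diagonal entries is $\sqrt{\log d/T}+k\log d/T$, up to a squared logarithm in the second term, and $2d$ Lasso regressions with extra lags attain it. For classes of patterns closed under subgraphs we prove a dichotomy. If the class does not contain arbitrarily many parallel paths of any one length, then $O(\log d)$ observations give any fixed accuracy. Otherwise $\Omega(\sqrt d)$ are needed. On trees, one trajectory is exponentially more informative than independently sampled transitions.

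## 1. Introduction

VAR models are a standard tool for recovering networks of influence among stocks, genes or brain regions. Such networks often have hubs, and the observed series are often short.

We observe $X_1,\dots,X_T\in\mathbb R^d$ from the stationary process

$$X_{t+1}=A^\top X_t+Z_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}N_d(0,\Psi). \tag{1.1}$$

The entry $A_{ij}$ of the transition matrix is the effect of series $i$ on series $j$. We write $\Sigma$ for the covariance of $X_t$.

Han & Liu (2013) and Han et al. (2015) estimate $A$ by linear programs built from the marginal and lag one covariances. Their entrywise bound is proportional to $\|\Sigma^{-1}\|_1\|A\|_1\sqrt{\log d/T}$. Basu & Michailidis (2015) analyze the Lasso for sparse $A$. Zheng & Raskutti (2019) obtain inference for single entries when both $A$ and certain auxiliary regressions are sparse. Vu et al. (2025) dispense with sparsity when $A$ is symmetric.

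Han & Liu test their method on five patterns: band, cluster, hub, random and scale-free. The hub and scale-free patterns suggest a question that these results leave open. A series with $m$ parents of weight about $m^{-1/2}$ makes $\|A\|_1$ of order $\sqrt m$, so the entrywise bound is vacuous for $m\gg T$. These parents are too weak to be found one by one. Together they supply a constant share of the variance, and they can imitate a strong edge that does not exist. *For which patterns can every edge weight still be estimated from $O(\log d)$ observations?*

We answer this question for unknown diagonal $\Psi$ and $\|A\|_2\le\rho<1$. Suppose that any two series can be disconnected by setting $k$ rows of $A$ to zero, and that $k\log d\le T\le d$. We give a polynomial time estimator with

$$\max_{i\ne j}|\widehat A_{ij}-A_{ij}|=O_P\left(\sqrt{\frac{\log d}{T}}+\frac{k\log d}{T}\log^2\frac{eT}{k\log d}\right),$$

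and we prove the same lower bound without the squared logarithm. In particular, trees of arbitrary degree are estimated at the optimal rate $\sqrt{\log d/T}$. A version in which only short paths must be cut yields a classification of all subgraph-closed classes of patterns.

Two lines of earlier work are closest to ours.

- Rates of the form $n^{-1/2}+s\log d/n$ are known for single parameters under $s$-sparsity (Ren et al., 2015; Cai & Guo, 2017). Methods for dense regressions instead ask that the target covariate depend sparsely on the others (Zhu & Bradic, 2018; Xiong et al., 2026). When $i$ and $j$ are both hubs, neither regression is sparse.
- Local separators were used for Gaussian graphical models by Anandkumar et al. (2012), and for acyclic graphs by Sondhi & Shojaie (2019). For separators of size $k$, these methods search over conditioning sets in time $O(d^{k+2})$. They select a graph under lower bounds on edge strength and conditions such as walk-summability or faithfulness. We need neither these conditions nor the search.

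For identification of tree-shaped dynamical networks from their spectra, see Materassi & Innocenti (2010).

Section 2 defines the connectivity, and Section 3 describes the estimator. Section 4 states the results, Section 5 applies them to the five patterns, and Section 6 concludes. The main proofs are in the appendices.

## 2. Background

Subscripts by index sets denote subvectors and submatrices, and $e_b$ is a coordinate vector. For matrices, $\|\cdot\|_q$ is the induced norm and $\|M\|_{\rm off}=\max_{i\ne j}|M_{ij}|$. We fix $\rho\in(0,1)$ and assume throughout that $d\ge2$ and

$$\|A\|_2\le\rho,\qquad \Psi\text{ is diagonal with entries in }[1/2,2]. \tag{2.1}$$

Positive constants $c,C$ may change from line to line. They depend only on $\rho$ unless we say otherwise.

Put $L=8/(1-\rho)^2$. The spectral density $(I-A^\top z)^{-1}\Psi(I-A\bar z)^{-1}$, $|z|=1$, has eigenvalues in $[1/L,L]$. Hence so does the covariance matrix of any finite set of the variables $X_{t,a}$. Also $\mathrm{Cov}(X_t,X_{t+h})=\Sigma A^h$ has spectral norm at most $L\rho^h$.

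The *pattern* $G(A)$ is the simple graph on $\{1,\dots,d\}$ that joins $a\neq b$ when $A_{ab}\ne0$ or $A_{ba}\ne0$. It places no restriction on the diagonal. Let $A^U$ be $A$ with the rows in $U$ set to zero.

The *connectivity* $\kappa_r(A)$ is the least $k$ with the following property: for each $i\ne j$ there is a set $U$ with $|U|\le k$ such that $G(A^U)$ has no path of length at most $r$ from $i$ to $j$. We allow $r=\infty$, and $\kappa_r\le\kappa_\infty$.

The *theta graph* $\Theta_{m,\ell}$ consists of two vertices joined by $m$ internally disjoint paths of length $\ell\ge2$.

**Proposition 2.1.**

1. *If every column of $A$ has at most $s$ nonzero entries, then $\kappa_\infty(A)\le s+1$.*
2. *If no two vertices of $G(A)$ are joined by more than $m$ edge-disjoint paths, then $\kappa_\infty(A)\le2m$. In particular $\kappa_\infty\le2$ for forests.*
3. *If $G(A)$ contains no $\Theta_{m,\ell}$ with $2\le\ell\le r<\infty$, then $\kappa_r(A)$ is bounded by a function of $m$ and $r$.*

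*Proof.* For (1), take $U=\{j\}\cup\{a:A_{aj}\ne0\}$, which isolates $j$. For (2), Menger's theorem gives at most $m$ edges separating $i$ from $j$. Let $U$ be the set of their endpoints.

For (3), let $N_\ell$ be the largest number of paths of length $\ell$ between two vertices, so $N_1\le1$. A maximal internally disjoint family of such paths has fewer than $m\ell$ interior vertices, and every such path passes through one of them. Thus $N_\ell\le m\ell\sum_{a=1}^{\ell-1}N_aN_{\ell-a}$ for $2\le\ell\le r$. Let $U$ consist of $j$ and its predecessors on all paths of length at most $r$ from $i$. This removes the last edge of each path, and $|U|\le1+\sum_{\ell\le r}N_\ell$. □

## 3. Methods and Algorithms

The estimator is a debiased Lasso (Zhang & Zhang, 2014; van de Geer et al., 2014) with sample splitting (see Chernozhukov et al., 2018). We apply it to an autoregression with more lags than (1.1) has. The extra lags of a hub stand in for its undetectable parents.

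Choose an integer $1\le p\le\min(d,T/12)$. Let $V_t=(X_t,\dots,X_{t+p+1})\in\mathbb R^N$, where $N=d(p+2)$ and coordinate $(a,h)$ holds $X_{t+h,a}$. Write $\Gamma=\mathrm{Cov}(V_t)$ and $\mathcal P=\{(a,h):0\le h\le p\}$. With $n=\lfloor T/(12p)\rfloor$, define two sample covariances:

- $\widehat\Gamma$ averages $V_tV_t^\top$ over the $n$ spaced times $t=1+4p(l-1)$, $l=1,\dots,n$.
- $\widetilde\Gamma$ averages $V_tV_t^\top$ over all integers $t\in[2T/3,\,T-p-1]$.

The first uses only times up to $T/3$. The second has at least $T/6$ terms.

For a coordinate $\alpha$ and a tuning parameter $\lambda>0$, consider the Lasso regression of $\alpha$ on $\mathcal P\setminus\{\alpha\}$:

$$\min_v\ \tfrac12v^\top\widehat\Gamma v+\lambda\|v\|_1\quad\text{subject to}\quad v_\alpha=1,\ \ \mathrm{supp}(v)\subseteq\mathcal P\cup\{\alpha\}. \tag{3.1}$$

For $i\ne j$, put $x=(i,p)$ and $y=(j,p+1)$. Let $\widehat u$ and $\widehat v$ solve (3.1) for $\alpha=x$ and $\alpha=y$. The estimate is

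$$\widehat A_{ij}=-\widehat v_x+\frac{\widehat u^\top\widetilde\Gamma\,\widehat v}{\widehat u^\top\widetilde\Gamma\, e_x}, \tag{3.2}$$

clipped to $[-1,1]$, and set to zero if the denominator vanishes. All entries together require $2d$ Lasso regressions, which can be run in parallel. The method is never given the pattern or the sets $U$.

## 4. Theoretical Properties

### 4.1. Main Result

**Theorem 4.1.** *There are constants $C_0,C,c$, depending only on $\rho$, such that the following holds. Suppose that (2.1) holds and $\kappa_p(A)\le k$, where $k\ge1$. Let $\lambda=C_0\sqrt{\log d/n}$. Then with probability at least $1-d^{-2}$,*

$$\|\widehat A-A\|_{\rm off}\le\delta:=C\left(\sqrt{\frac{\log d}{T}}+\frac{kp^2\log d}{T}+e^{-cp}\right).$$

**Theorem 4.2.** *Let $d\ge C$ and $2\le k\le d^{1/3}$. For every estimator $\check A$ there is a model satisfying (2.1) and $\kappa_\infty(A)\le k$ under which, with probability at least $3/8$,*

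$$\|\check A-A\|_{\rm off}\ge c\min\left\{1,\ \sqrt{\frac{\log d}{T}}+\frac{k\log d}{T}\right\}.$$

*The matrix $A$ can be taken to have at most two nonzero entries in each row.*

**Remark 4.3.** Taking $p$ to be a large multiple of $\log(eT/(k\log d))$ gives the rate displayed in Section 1. So for $k$ as in Theorem 4.2, uniformly consistent estimation is possible exactly when $T/(k\log d)\to\infty$. Taking $p$ to be a large multiple of $\log(eT/\log d)$ requires no knowledge of $k$. It gives the optimal rate $\sqrt{\log d/T}$ whenever $kp^2=O(\sqrt{T/\log d})$.

Han & Liu (2013) define their class by sparsity of rows, whereas Han et al. (2015) use columns. Theorem 4.2 shows that sparse rows alone do not make $O(\log d)$ observations sufficient.

Thresholding gives the following immediate consequence, which needs no lower bound on the smallest nonzero entry.

**Corollary 4.4.** *On the event of Theorem 4.1, the set $\{(i,j):i\ne j,\ |\widehat A_{ij}|>\delta\}$ contains no zero entry of $A$. It contains every off-diagonal entry with $|A_{ij}|>2\delta$, and all selected entries have the correct sign.*

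### 4.2. Classification of Patterns

Let $\mathcal G$ be a class of finite graphs closed under isomorphism and subgraphs. Let $T^*(\mathcal G,d,\epsilon)$ be the least $T$ for which some estimator has $\|\check A-A\|_{\rm off}\le\epsilon$ with probability at least $3/4$, under every model satisfying (2.1) with $G(A)\in\mathcal G$.

**Theorem 4.5.** *Exactly one of the following holds.*

1. *For every $\ell\ge2$, some $\Theta_{m,\ell}$ is not in $\mathcal G$. Then $T^*(\mathcal G,d,\epsilon)=O(\log d)$ for every fixed $\epsilon>0$, and the estimator (3.2) achieves this.*
2. *For some $\ell\ge2$, every $\Theta_{m,\ell}$ is in $\mathcal G$. Then $T^*(\mathcal G,d,\epsilon)=\Omega(\sqrt d)$ for all sufficiently small fixed $\epsilon>0$.*

The next result explains why we exclude the diagonal and why we use extra lags.

**Theorem 4.6.** *Let $d\ge C$ and $T\le c\sqrt d$. Consider the models satisfying (2.1) whose pattern is a subgraph of a star. In each problem below, every estimator has error at least $c$ with probability at least $3/8$ under one of these models:*

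1. *estimating $A_{11}$ from $X_1,\dots,X_T$;*
2. *estimating $A_{12}$ from $T$ independent copies of the pair $(X_1,X_2)$.*

On trees, therefore, a trajectory of length $O(\log d)$ achieves what $c\sqrt d$ independent transitions cannot. In particular, Theorem 4.1 cannot be deduced from the entrywise accuracy of the marginal and lag one sample covariances, since independent transitions provide that accuracy too.

## 5. Examples

We return to the five patterns, each in its usual meaning, with arbitrary weights satisfying (2.1).

**Band.** Half-width $b$ gives $\kappa_\infty\le2b+2$.

**Cluster.** Unknown blocks of size at most $b$ give $\kappa_\infty\le b$. The matrices in the proof of Theorem 4.2 have components with at most $2k$ vertices. So for $4\le b\le d^{1/3}$, the trajectory length needed for a small fixed accuracy is of exact order $b\log d$.

**Hub.** Unions of disjoint stars have $\kappa_\infty\le2$. The rate is $\sqrt{\log d/T}$ however large the hubs are.

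**Random and scale-free.** Preferential attachment trees also have $\kappa_\infty\le2$. For graphs with cycles, let edges be present independently with probabilities at most $w_aw_b/\bar w$, where $\bar w=\sum_aw_a$. Suppose that $\max_aw_a^2/\bar w\le d^{-\eta}$ for a fixed $\eta>0$, and that $\sum_aw_a^2/\bar w\le d^{o(1)}$. The expected number of copies of $\Theta_{m,\ell}$ is at most

$$d^2\Big[d^{-\eta}\Big(\sum_aw_a^2/\bar w\Big)^{\ell-1}\Big]^m,$$

which tends to zero for fixed $\ell$ and $m>2/\eta$. By Proposition 2.1(3) and Theorem 4.1, with probability tending to one over the graph, $O(\log d)$ observations give any fixed accuracy. This covers Erdős–Rényi graphs of mean degree $d^{o(1)}$. It also covers the power law weights $w_a\asymp(d/a)^{1/(\beta-1)}$ with exponent $\beta>3$, whose largest degree is a power of $d$.

## 6. Conclusion

The cost of estimating edge weights in a VAR model is governed by parallel short paths, and large degrees alone cost nothing. A debiased Lasso with extra lags adapts to this structure even when neither of its regressions can be estimated consistently. Our results assume independent Gaussian innovations, and we have not optimized the dependence on $\rho$. We do not know whether the squared logarithm in the upper bound can be removed.

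## Appendix A. Proof of Theorem 4.1

Call $v\in\mathbb R^N$ a *good residual for $\alpha$* if $v_\alpha=1$, $\mathrm{supp}(v)\subseteq\mathcal P\cup\{\alpha\}$, $\|v\|_2\le2L$, and

$$|(\Gamma v)_b|\le2\lambda,\qquad(\Gamma v)_b\,v_b\le-\tfrac\lambda2|v_b|\qquad\text{for all }b\in\mathcal P\setminus\{\alpha\}. \tag{A.1}$$

These are approximate Lasso optimality conditions for the *population* covariance. We first show that each solution of (3.1) is close to a good residual, with no sparsity assumption. We then show that good residuals are localized in the graph, which makes the bias of (3.2) quadratic in $\lambda$.

### A.1. The Lasso Is Close to a Good Residual

The support count below follows Bickel et al. (2009). The comparison in Step 4 is a leave-one-out argument in the spirit of Javanmard & Montanari (2018).

**Lemma A.1.** *Let $C_0$ be a large enough constant, $\lambda\le1$ and $p\ge C$. With probability at least $1-d^{-4}$, each of the $2d$ solutions of (3.1) is within Euclidean distance $C\rho^p$ of a good residual for the same coordinate.*

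*Proof. Step 1: coupling.* Stacked together, the $n$ windows have covariance $I_n\otimes\Gamma+E$. Different windows are at least $2p$ time steps apart, so $\|E\|_2\le2L\sum_{h\ge2p}\rho^h\le C\rho^{2p}$.

Write the stack as $(I_n\otimes\Gamma+E)^{1/2}\xi$ with $\xi$ standard Gaussian. Then $(I_n\otimes\Gamma)^{1/2}\xi$ is a stack of $n$ independent $N(0,\Gamma)$ vectors. Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|_2\le\|P-Q\|_2^{1/2}$, so the difference of the two stacks has covariance at most $C\rho^{2p}I$. Arrange them as $n\times N$ matrices $\mathbf V$ and $\mathbf V^\circ$, and put $\Gamma^\circ=\mathbf V^{\circ\top}\mathbf V^\circ/n$.

Let $s_0=\lfloor4L^2/\lambda^2\rfloor+1$, and call a vector *sparse* if it has at most $2s_0+2$ nonzero entries. Since $N\le d^3$ and $\lambda\le1$, we have $s_0\log(9N)\le Cn/C_0^2$ and $n\ge C_0^2\log d$. Apply chi-square tail bounds on $1/4$-nets of the unit spheres of all supports of size at most $4s_0+4$. For large $C_0$, with probability at least $1-d^{-5}$, all sparse unit vectors $w,w'$ satisfy $\|(\mathbf V-\mathbf V^\circ)w\|_2\le C\rho^p\sqrt n$ and

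$$|w^\top(\Gamma^\circ-\Gamma)w'|\le\frac1{8L},\qquad\text{and hence}\qquad|w^\top(\widehat\Gamma-\Gamma^\circ)w'|\le C\rho^p. \tag{A.2}$$

For $p\ge C$, the quadratic forms of $\widehat\Gamma$ and $\Gamma^\circ$ then lie in $[1/(2L),2L]$ on sparse unit vectors. Steps 2 and 3 take place on this event.

*Step 2: the solutions are sparse.* Fix $\alpha$ and let $\widehat v$ solve (3.1). Let $v^\circ$ solve it with $\Gamma^\circ$ in place of $\widehat\Gamma$. For $b\in\mathcal P\setminus\{\alpha\}$, let $v^b$ solve the latter problem with no penalty on coordinate $b$.

Let $v$ be any of these vectors and $K$ the matrix in its objective. Comparison with $e_\alpha$ gives $v^\top Kv\le2L$. If a set $J$ of $s_0$ penalized coordinates other than $\alpha$ were all nonzero, optimality would give

$$s_0\lambda^2=\|(Kv)_J\|_2^2\le\|K_{JJ}\|_2\,v^\top Kv\le4L^2,$$

which is false. So $v$ has at most $s_0+1$ nonzero entries, $\|v\|_2\le2L$, and the difference of any two solutions is sparse.

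*Step 3: the solutions are close.* The subdifferential of $|\cdot|$ is monotone. For $\Delta=\widehat v-v^\circ$, this gives $\Delta^\top\widehat\Gamma\Delta\le\Delta^\top(\Gamma^\circ-\widehat\Gamma)v^\circ$. For $\Delta=v^\circ-v^b$, it gives $\Delta^\top\Gamma^\circ\Delta\le\lambda|\Delta_b|$. Therefore

$$\|\widehat v-v^\circ\|_2\le C\rho^p,\qquad\|v^\circ-v^b\|_2\le2L\lambda. \tag{A.3}$$

*Step 4: $v^\circ$ is a good residual.* Let $z$ be column $b$ of $\mathbf V^\circ$, and put $\mathbf R=\mathbf V^\circ-z\,e_b^\top\Gamma/\Gamma_{bb}$. The matrix $\mathbf R$ is independent of $z$, its column $b$ is zero, and its rows are independent Gaussian vectors with covariance at most $\Gamma$.

Let $\Pi$ project onto $z^\perp$. Since $\min_{v_b}\|\mathbf V^\circ v\|_2=\|\Pi\mathbf Rv\|_2$, we may choose the remaining coordinates $v^b_{-b}$ as a measurable function of $\Pi\mathbf R$. Given $z$, this matrix is independent of $z^\top\mathbf R$. Optimality in coordinate $b$ says that $(\Gamma^\circ v^b)_b=0$, that is,

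$$(\Gamma v^b)_b=-\Gamma_{bb}\,z^\top\mathbf Rv^b/\|z\|_2^2.$$

Given $(z,\Pi\mathbf R)$, the right side is centered Gaussian with variance at most $L^3\|v^b_{-b}\|_2^2/\|z\|_2^2$. So with probability at least $1-d^{-5}$,

$$|(\Gamma v^b)_b|\le C\sqrt{\log d}\;\|v^b\|_2/\|z\|_2\qquad\text{for all }\alpha,b.$$

On the event of Step 1, this is at most $C\sqrt{\log d/n}\le\lambda/4$ for large $C_0$. By (A.2) and (A.3),

$$|((\Gamma^\circ-\Gamma)v^\circ)_b|\le|(\Gamma v^b)_b|+|e_b^\top(\Gamma^\circ-\Gamma)(v^\circ-v^b)|\le\lambda/2.$$

Optimality of $v^\circ$ gives $|(\Gamma^\circ v^\circ)_b|\le\lambda$ and $(\Gamma^\circ v^\circ)_bv^\circ_b=-\lambda|v^\circ_b|$. So $v^\circ$ satisfies (A.1). □

### A.2. Localization

Part (a) of the next lemma is the classical decay of inverses (Combes & Thomas, 1973; Demko et al., 1984). Part (b) applies the same exponential weights to the inequalities (A.1).

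**Lemma A.2.** *Let $\Lambda$ be symmetric with eigenvalues in $[1/(4L),4L]$, and partition its indices into $\mathcal U$ and $D$. Put $\Omega=(\Lambda^{-1})_{DD}$. Let $\mathrm{dist}$ be the distance in a graph on $D$ whose edges include the off-diagonal support of $\Omega$. There is $\gamma=\gamma(\rho)>0$ such that the following hold for all integers $r\ge1$.*

*(a) If $\mathcal B,\mathcal B'\subseteq D$ are at distance at least $r$, then $\|(\Omega^{-1})_{\mathcal B'\mathcal B}\|_2\le Ce^{-\gamma r}$.*

*(b) Let $\alpha\in D$, $\|v\|_2\le3L$ and $g=\Lambda v$. Suppose that, for some vector $\zeta$, we have $g_bv_b\le(\zeta_b-\lambda/2)|v_b|$ for all $b\in D\setminus\{\alpha\}$. Then $F=\{b\in D:\mathrm{dist}(\alpha,b)\ge r\}$ satisfies*

$$\|v_F\|_2^2+\lambda\|v_F\|_1\le C\left(\|g_{\mathcal U}\|_2^2+\|\zeta\|_2^2+e^{-2\gamma r}\right).$$

*Proof.* Let $\phi(b)=\min\{\mathrm{dist}(\mathcal B,b),r\}$ and $\Phi=\mathrm{diag}(e^{\gamma(\phi(b)-r)})$. The matrix $\Omega$ is block tridiagonal with respect to the level sets of $\phi$. Write $\Omega=\Omega_0+\Omega_++\Omega_+^\top$, where $\Omega_0$ is the block diagonal and $\Omega_+$ the block subdiagonal. The blocks of $\Omega_+$ have disjoint rows and disjoint columns, so $\|\Omega_+\|_2\le4L$. Hence

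$$\Omega_\gamma:=\Phi\Omega\Phi^{-1}=\Omega_0+e^\gamma\Omega_++e^{-\gamma}\Omega_+^\top$$

is within $1/(8L)$ of $\Omega$ in spectral norm when $\gamma$ is small. It follows that $w^\top\Omega_\gamma w\ge\|w\|_2^2/(8L)$ for all $w$, and that $\Omega_\gamma$ and its inverse have norm at most $8L$.

Part (a) follows from $(\Omega_\gamma^{-1})_{\mathcal B'\mathcal B}=e^{\gamma r}(\Omega^{-1})_{\mathcal B'\mathcal B}$.

For (b), take $\mathcal B=\{\alpha\}$. Since $\Omega^{-1}$ is the Schur complement of $\Lambda_{\mathcal U\mathcal U}$,

$$\Omega^{-1}v_D=g_D+f,\qquad f=-\Lambda_{D\mathcal U}\Lambda_{\mathcal U\mathcal U}^{-1}g_{\mathcal U},\qquad\|f\|_2\le C\|g_{\mathcal U}\|_2.$$

Put $w=\Phi(g_D+f)$, so that $\Phi v_D=\Omega_\gamma w$. The weights $\Phi_{bb}$ are at most 1, equal 1 on $F$, and equal $e^{-\gamma r}$ at $\alpha$. Therefore

$$c\|\Phi v_D\|_2^2\le w^\top\Omega_\gamma w=\sum_{b\in D}\Phi_{bb}^2(g_b+f_b)v_b\le Ce^{-2\gamma r}-\tfrac\lambda2\|v_F\|_1+(\|f\|_2+\|\zeta\|_2)\|\Phi v_D\|_2.$$

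Absorb the last term by Young's inequality, and use $\|v_F\|_2\le\|\Phi v_D\|_2$. □

### A.3. The Bias

For $w\in\mathbb R^N$, let $|||w|||=\sum_h\|w_{(\cdot,h)}\|_2$.

**Lemma A.3.** *Let $p\ge6$, $\kappa_p(A)\le k$ and $i\ne j$. Let $u$ and $v$ be good residuals for $x=(i,p)$ and $y=(j,p+1)$. Then $|||u|||+|||v|||\le C$, $u^\top\Gamma e_x\ge1/L$, and*

$$\left|-v_x+\frac{u^\top\Gamma v}{u^\top\Gamma e_x}-A_{ij}\right|\le C\left(kp\lambda^2+e^{-cp}\right).$$

*Proof.* By (A.1), $(\Gamma u)_x=u^\top\Gamma u-\sum_{b\ne x}(\Gamma u)_bu_b\ge1/L$.

Restrict all vectors to $\mathcal P\cup\{y\}$, and shift the window to start at time 0. Up to a constant, minus twice the log density of these coordinates is

$$X_0^\top\Sigma^{-1}X_0+\sum_{h=0}^{p-1}\sum_a\frac{(X_{h+1,a}-\sum_bA_{ba}X_{h,b})^2}{\Psi_{aa}}+\frac{(X_{p+1,j}-\sum_bA_{bj}X_{p,b})^2}{\Psi_{jj}}. \tag{A.4}$$

So the precision matrix only links coordinates whose times differ by at most one. Apply Lemma A.2(b) with $\mathcal U=\emptyset$ and $\zeta=0$. Its hypothesis holds for $u$ at $y$ because $u_y=0$. We find that the blocks of $u$ and $v$ at time $p-r$ have norm at most $Ce^{-\gamma r}$, which gives $|||u|||+|||v|||\le C$.

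*Step 1: separating $x$ from $y$.* Replace the variable at coordinate $y$ by $Y=X_{p+1,j}-A_{ij}X_{p,i}$, and let $\Lambda$ be the covariance of the new vector. This linear map and its inverse have norm at most 2, so $\Lambda$ has eigenvalues in $[1/(4L),4L]$. The last square in (A.4) becomes $(Y-\sum_{b\ne i}A_{bj}X_{p,b})^2$. Thus $x$ is no longer a regressor in any square.

Take the set $U$ for the pair $(i,j)$ from the definition of $\kappa_p$. Put

$$\mathcal U=\{(a,h)\in\mathcal P:a\in U\}\setminus\{x\},$$

and let $D$ be its complement. Join two coordinates of $D$ if both have time 0, or if both occur with nonzero coefficient in one of the squares. This graph contains the off-diagonal support of $\Omega$.

Consider a square whose response belongs to series $a$. A regressor $(b,h)\in D$ in this square has $b\notin U$, so $b$ equals $a$ or is adjacent to it in $G(A^U)$. Hence a path from $x$ to $y$ that avoids time 0 yields a walk from $i$ to $j$ in $G(A^U)$ of at most twice its length. A path that visits time 0 has length greater than $p$. It follows that $\mathrm{dist}(x,y)>p/2$.

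Let $r=\lfloor p/6\rfloor$. The sets $\mathcal B_x$ and $\mathcal B_y$ of coordinates at distance less than $r$ from $x$ and from $y$ are then at distance at least $r$ from each other.

*Step 2: localizing.* In the new variables, the two residuals have coefficient vectors $u$ and $\bar v=v+A_{ij}e_x$. On $\mathcal P$ we have $\Lambda u=\Gamma u$ and $\Lambda\bar v=\Gamma v$. Put $\eta^2=kp\lambda^2+e^{-\gamma r}$. Since $|\mathcal U|\le k(p+1)$, (A.1) gives

$$\|(\Lambda u)_{\mathcal U}\|_2+\|(\Lambda\bar v)_{\mathcal U}\|_2\le C\eta. \tag{A.5}$$

Let $u'$ be the restriction of $u$ to $\mathcal U\cup\mathcal B_x$, and let $v'$ be the restriction of $\bar v$ to $\mathcal U\cup\mathcal B_y$. Define $u''$ and $v''$ by

$$u=u'+u'',\qquad\bar v=v'+v''+\bar v_xe_x.$$

Both $u''$ and $v''$ vanish at $x$ and $y$. Apply Lemma A.2(b) to $u$ with $\alpha=x$ and $\zeta=0$, and to $\bar v$ with $\alpha=y$ and $\zeta=3\lambda e_x$. This gives

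$$\|u''\|_2+\|\bar v-v'\|_2\le C\eta,\qquad\lambda\left(\|u''\|_1+\|v''\|_1\right)\le C\eta^2. \tag{A.6}$$

*Step 3: expanding the bias.* The quantity to be bounded equals $u^\top\Lambda(v'+v'')/(u^\top\Gamma e_x)$. Its numerator is

$$u^\top\Lambda v''+u''^\top\Lambda\bar v-u''^\top\Lambda(\bar v-v')+u'^\top\Lambda v'.$$

By (A.1), the first two terms are at most $2\lambda\|v''\|_1$ and $2\lambda\|u''\|_1$ in absolute value. So the first three terms are $O(\eta^2)$ by (A.6). For the fourth, the Schur complement formula gives

$$u'^\top\Lambda v'=(\Lambda u')_{\mathcal U}^\top\,\Lambda_{\mathcal U\mathcal U}^{-1}\,(\Lambda v')_{\mathcal U}+u_{\mathcal B_x}^\top(\Omega^{-1})_{\mathcal B_x\mathcal B_y}\bar v_{\mathcal B_y}.$$

The first summand is $O(\eta^2)$ by (A.5) and (A.6). The second is $O(e^{-\gamma r})$ by Lemma A.2(a). □

### A.4. Completion of the Proof

Fix $C_0$ as in Lemma A.1. Because of clipping, the error never exceeds 2. By enlarging $C$, we may therefore assume that $p$ exceeds a large constant and that $kp^2\log d/T$ is below a small one. In particular $\lambda^2\le Cp\log d/T\le1$.

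By the Markov property, the mutual information between the data up to time $T/3$ and the data from time $2T/3$ equals that between two states $X_s,X_t$ with $t-s\ge T/3$. Their canonical correlations are the singular values of $\Sigma^{1/2}A^{t-s}\Sigma^{-1/2}$, which are at most $L\rho^{T/3}$. So the information is at most $Cd\rho^{2T/3}$. By Pinsker's inequality, we may treat the two segments as independent at a cost of $d^{-4}$ in probability.

Condition on the first segment and assume the conclusion of Lemma A.1. By Lemma A.3, every Lasso solution has $|||\widehat v|||\le C+C\sqrt{p+2}\,\rho^p\le C$.

For fixed $w$, the series $w^\top V_t$ has spectral density at most $L|||w|||^2$. If $|||w|||\le C$, then $w^\top\widetilde\Gamma w$ is a sum of at most $T$ independent $\chi^2_1$ variables with weights at most $C/T$. Bernstein's inequality, polarization and a union bound give, with probability at least $1-d^{-4}$,

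$$|\widehat u^\top(\widetilde\Gamma-\Gamma)\widehat v|+|\widehat u^\top(\widetilde\Gamma-\Gamma)e_x|\le C\sqrt{\log d/T}\qquad\text{for all }i\ne j.$$

Replacing $\widehat u$ and $\widehat v$ by the nearby good residuals changes $\widehat v_x$, $\widehat u^\top\Gamma\widehat v$ and $\widehat u^\top\Gamma e_x$ by at most $C\rho^p$. In particular, the denominator in (3.2) is at least $1/(2L)$. Lemma A.3 now gives

$$|\widehat A_{ij}-A_{ij}|\le C\left(\sqrt{\log d/T}+\rho^p+kp\lambda^2+e^{-cp}\right).$$

This is the stated bound. The total failure probability is at most $3d^{-4}\le d^{-2}$. □

## Appendix B. Proofs of Theorems 4.2, 4.5 and 4.6

We use the sparse mixture method, as in Ren et al. (2015) and Cai & Guo (2017). Here it shows that many weak observed paths are indistinguishable from one latent path.

### B.1. Hiding a Latent Structure

A *template* is a VAR model on $O\cup H$, where $O=\{1,2\}$ and $H$ is a set of $q$ hidden vertices. Its transition matrix $B$ satisfies

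$$\|B_{OO}\|_2,\ \|B_{HH}\|_2\le\rho/2,\qquad\|B_{OH}\|_2,\ \|B_{HO}\|_2\le3\tau,$$

where $\tau\le\rho/6$. Its innovations are independent, with variances 1 on $H$ and in $[1/2,2]$ on $O$. We call $B_{OH}$ and $B_{HO}$ the *couplings*.

Let $M=\lfloor(d-2)/q\rfloor$. For $J\subseteq\{1,\dots,M\}$ of size $m$, put $w=\mathbf 1_J/\sqrt m$. The *expansion* of the template has $M$ copies of $H$ and transition matrix

$$\begin{pmatrix}B_{OO}&B_{OH}\otimes w^\top\\B_{HO}\otimes w&B_{HH}\otimes I_M\end{pmatrix}.$$

Any remaining coordinates are independent standard white noise. A rotation of the copies taking $w$ to $e_1$ turns this model into the template together with $M-1$ uncoupled copies of $H$. Hence it satisfies (2.1).

The data may be one trajectory of length $T$ or $T$ independent transitions. Two templates are *twins* if they share $B_{HH}$ and their observations on $O$ have the same law.

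**Lemma B.1.** *There is $c=c(\rho,q)$ with the following property. Suppose that*

$$\tau\le c,\qquad m^2\le cd,\qquad T\tau^2\le cm\log(d/m^2),$$

*and that an entry of $B_{OO}$ differs by $\Delta$ between two twins. Then every estimator of this entry has error at least $\Delta/2$, with probability at least $3/8$, under some expansion of one of the twins.*

*Proof.* Let $Q$ be the law under which the observations on $O$ have their common law and the $M$ copies of $H$ are uncoupled and independent of them. Fix one template, and let $P_J$ be the law of its expansion. Whiten the observations on $O$, and those on each copy, by their covariances under $Q$.

After the same whitening, the observations of the template have covariance $I+E$, of dimension at most $2T(q+2)$, with $E_{OO}=0$. Removing the couplings changes the spectral density by $O(\tau)$ in spectral norm, so $\|E\|_2\le C\tau$. The covariance under $P_J$ is $I+R_wER_w^\top$, where $R_w=\mathrm{diag}(I,I\otimes w)$.

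For two sets $J,J'$, put $\omega=|J\cap J'|/m$. Then $R_w^\top R_{w'}=\mathrm{diag}(I,\omega I)=:K$. For Gaussian laws with covariances $I+E_1$ and $I+E_2$ close to $I$, the likelihood ratios against $N(0,I)$ have inner product $\det(I-E_1E_2)^{-1/2}$. Hence

$$\int\frac{dP_J\,dP_{J'}}{dQ}=\det\left(I-(K^{1/2}EK^{1/2})^2\right)^{-1/2}\le\exp(CT\tau^2\omega).$$

The inequality uses $\|K^{1/2}EK^{1/2}\|_2\le2\sqrt\omega\,\|E\|_2$, which holds because $E_{OO}=0$.

Let $J,J'$ be independent and uniform. Comparison of sampling without and with replacement (Hoeffding, 1963) gives

$$\mathbb Ee^{t|J\cap J'|}\le\exp\{m^2(e^t-1)/M\}.$$

For small $c$ we have $t=CT\tau^2/m\le\frac12\log(d/m^2)$, so the exponent is at most $C\sqrt{m^2/d}$. The uniform mixture of the $P_J$ therefore has chi-square divergence at most $1/16$ from $Q$, and total variation distance at most $1/8$.

The mixtures of the two twins are thus within $1/4$ of each other. Every test between them has an error probability of at least $3/8$, which proves the claim. □

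### B.2. Twins Inside Theta Graphs

**Lemma B.2.** *For each $\ell\ge2$ and all small $\tau$, there are twins for trajectory data whose entries $B_{12}$ differ by at least $c\tau^2$ and whose expansions have patterns contained in $\Theta_{d,\ell}$. Here $q\le3\ell$, and the constants depend on $\rho$ and $\ell$.*

*Proof.* Put $\mu=\rho/4$. In each case the first template has $B_{OO}=0$ and unit innovation variances.

*The case $\ell\ge3$.* An *$(a,b)$-fork*, with $a+b=\ell$, is a hidden source with disjoint directed paths of length $a$ to vertex 1 and length $b$ to vertex 2. The two final edges have weight $\tau$ and the others have weight $\mu$. The fork contributes $\tau^2\mu^{\ell-2}z^{b-a}$ to the generating function

$$\sum_h\mathrm{Cov}(X_{t,1},X_{t+h,2})\,z^h.$$

If $b\ge2$, a self-loop of weight $\mu$ at the hidden neighbor of vertex 2 divides this contribution by $1-\mu z$ and does not affect series 1.

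For odd $\ell$, use one fork with $b=a+1$. For $\ell=2a\ge4$, use three disjoint forks:

- an $(a,a)$-fork with the self-loop;
- an $(a,a)$-fork without it, whose edge into 2 is multiplied by $-1$;
- an $(a-1,a+1)$-fork with the self-loop, whose edge into 2 is multiplied by $-\mu^2$.

We have

$$\frac1{1-\mu z}-1-\frac{\mu^2z^2}{1-\mu z}=\mu z.$$

So in both cases the generating function is $\beta z$ with $\beta\asymp\tau^2$. Each innovation reaches vertex 1 at no more than one lag, so series 1 is white, with variance $\sigma^2=1+O(\tau^2)$. The absolute row and column sums of $B_{HH}$ are at most $2\mu$, and $\|B_{HO}\|_2\le\sqrt6\,\tau$. Thus we have a template.

To form its twin, delete the edges into vertex 1 and set

$$\Psi_{11}=\sigma^2,\qquad B_{12}=\beta/\sigma^2,\qquad\Psi_{22}=1-\beta^2/\sigma^2.$$

The law of series 1 and all cross-covariances are unchanged. Series 2 is again the same hidden input plus an independent unit white noise. So the Gaussian laws on $O$ agree.

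The expansions of the first template consist of parallel paths of length $\ell$, detached copies of their interiors, and isolated vertices. In the twin, the parallel paths lose their edges to vertex 1, which becomes a leaf attached to vertex 2. Both patterns embed in $\Theta_{d,\ell}$.

*The case $\ell=2$.* Let $\nu\in(0,\mu)$ solve $\mu(\nu+1/\nu)=1+\mu^2+\tau^2$. Put $\beta=\mu-\nu\asymp\tau^2$ and $\sigma^2=\mu/\nu$. Write $Y_t^\pm=(X_{t,1}\pm X_{t,2})/\sqrt2$, and take two hidden series $W^\pm$ with

$$Y^\pm_{t}=\tau W^\pm_{t-1}+\varepsilon^\pm_t,\qquad W^\pm_{t}=\pm\mu W^\pm_{t-1}-\frac{\beta\nu}{\tau}Y^\pm_{t-1}+\xi^\pm_t.$$

The four innovations are independent and standard. Since $\beta\nu\le\tau^2$ by the equation for $\nu$, this is a template. With $z$ as the lag operator, eliminating $W^\pm$ gives

$$(1\mp\nu z)(1\mp\beta z)\,Y^\pm=(1\mp\mu z)\,\varepsilon^\pm+\tau z\,\xi^\pm.$$

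The right side has spectral density $|1\mp\mu z|^2+\tau^2=\sigma^2|1\mp\nu z|^2$. Hence $Y^+$ and $Y^-$ are independent AR(1) series with coefficients $\pm\beta$ and innovation variance $\sigma^2$.

The twin has no couplings, $B_{12}=B_{21}=\beta$, $B_{11}=B_{22}=0$ and $\Psi_{11}=\Psi_{22}=\sigma^2$. Both patterns embed in $\Theta_{d,2}$. □

### B.3. Completion of the Proofs

*Proof of Theorem 4.2.* Use the twins for $\ell=3$ with $m=k-1$. The expansions of the first have at most $m$ nonzero entries in each column, and those of the second are forests. By Proposition 2.1, all have $\kappa_\infty\le k$. All have at most two nonzero entries per row, and components with at most $2m+2=2k$ vertices.

Since $\log(d/m^2)\ge\frac13\log d$, Lemma B.1 applies with $\tau^2=c\min\{1,m\log d/T\}$. This gives the lower bound $c\min\{1,k\log d/T\}$.

Next take $\Psi=I$ and $A=\theta e_1e_j^\top$ for $j=2,\dots,d$. Each law has Kullback–Leibler divergence at most $T\theta^2/2$ from white noise. For $\theta=c\min\{1,\sqrt{\log d/T}\}$, Fano's inequality gives an error of at least $\theta/2$ with probability at least $3/8$. The larger of the two bounds proves the theorem. □

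*Proof of Theorem 4.5.* In case (1), fix $p$ so that the term $Ce^{-cp}$ in Theorem 4.1 is at most $\epsilon/2$. By closure under subgraphs, there is a single $m$ such that no graph of $\mathcal G$ contains $\Theta_{m,\ell}$ for any $2\le\ell\le p$. Proposition 2.1(3) bounds $\kappa_p$ independently of $d$, and Theorem 4.1 gives $T^*=O(\log d)$.

In case (2), all the expansions in Lemma B.2 have patterns in $\mathcal G$. Apply Lemma B.1 with a small fixed $\tau$ and $m=\lfloor c\sqrt d\rfloor$. □

*Proof of Theorem 4.6.* As in the preceding proof, it suffices to find twins whose expansions are subgraphs of stars and whose relevant entries differ by order $\tau^2$.

For (1), use only the "$+$" system from the case $\ell=2$, with $Y_t^+=X_{t,1}$ and series 2 an independent white noise. Here $B_{11}=0$. The uncoupled twin has $B_{11}=\beta$ and $\Psi_{11}=\sigma^2$.

For (2), take one hidden vertex with a self-loop of weight $\mu$ and an edge of weight $\tau$ into vertex 2. Let $B_{21}=\mu$ be the only other nonzero entry, and let all innovation variances be 1. Series 2 has autocovariances

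$$\varphi_0=1+\frac{\tau^2}{1-\mu^2},\qquad\varphi_h=\frac{\tau^2\mu^h}{1-\mu^2}\quad(h\ge1).$$

Therefore

$$\mathrm{Cov}(X_{t+1,2},X_{t,1}\mid X_{t,2})=\mu(\varphi_2-\varphi_1^2/\varphi_0)=\mu\varphi_2/\varphi_0\asymp\tau^2.$$

Define an uncoupled template whose $B_{OO}$ and $\Psi_{OO}$ are the coefficients and residual covariance in the regression of $X_{t+1,O}$ on $X_{t,O}$. These differ from the original parameters by $O(\tau^2)$. The residual covariance is diagonal, because the first residual is the innovation $Z_{t,1}$.

This model has the same stationary covariance and lag one covariance on $O$ as the first, so the two are twins for independent transitions. Its entry $B_{12}$ is of order $\tau^2$, whereas the first template has $B_{12}=0$. □
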